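# Proximal Voting is Accelerated, Communication Efficient and Fault Tolerant for Convex Losses with Bounded Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD with majority vote saves communication and resists faults by giving each worker a small, bounded ballot. We show that a different ballot obtains both benefits together with Nesterov acceleration. We assume that the honest workers hold different convex losses, that their average is $\mu$-strongly convex, and that their gradients satisfy the standard $(G,B)$-dissimilarity condition. Local gradients are exact, the problem constants are known, and a fraction $\alpha$ of the workers behave arbitrarily. Each worker votes for the step to its own proximal point, and a trusted server averages the clipped, rounded votes.

Fix $B$ and any $\alpha>0$ below the breakdown point $1/(2+B^2)$. From distance $R$, the method reaches any distance $\varepsilon$ above a constant multiple of the unavoidable error $\sqrt\alpha G/\mu$. It uses $O(\log(R/\varepsilon))$ rounds and $O(\log(R/\varepsilon))$ bits per coordinate per worker, **independently of the condition number**. If the local losses are $L$-smooth, it uses $O(\sqrt{L/\mu}\log(R/\varepsilon))$ gradients per worker. The best previous accelerated guarantee that we know requires $\alpha B^2\lesssim\sqrt{\mu/L}$. A further $O(\log(2L/\mu))$ full-precision rounds give the optimal order of error in objective value. The analysis rests on the behaviour of Moreau envelopes, which we prove inherit $(G,B)$-dissimilarity with no loss in either constant.

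## 1 Introduction

A large training cluster has slow links, and some of its machines cannot be trusted. Bernstein et al. (2019) asked for one algorithm that converges quickly, generalises well, communicates little and survives faults, and they expected these aims to conflict. Three of the aims are properties of the optimiser alone. Each has a natural ideal:

1. **Convergence:** use no more gradients than Nesterov's method on one reliable machine.
2. **Communication:** use no more bits than it takes to download the trained model.
3. **Fault tolerance:** tolerate every fraction of adversaries for which learning is possible.

Their proposal, signSGD with majority vote, addresses communication and faults with one device. A sign vector is cheap to send, and it limits the influence of its sender. Their guarantee concerns non-convex objectives, workers that sample the same distribution, and blind adversaries.

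The conflict is sharper when workers hold different data. Honest gradients then disagree, and adversaries can hide inside the disagreement. A robust aggregate therefore has an error proportional to the gradient itself, which momentum amplifies. Let $\kappa$ be the condition number and $\alpha$ the adversarial fraction, and let $B$ measure the relative disagreement. The best guarantee that we know gives $\sqrt\kappa$ rounds per halving of the error only if $\alpha B^2\lesssim\kappa^{-1/2}$ (Gaucher et al., 2026). For fixed $\alpha$ and $B$, it falls back to order $\kappa$.

We show that, for convex losses with bounded dissimilarity and a strongly convex average, all three ideals can be met at once up to factors depending only on $\alpha$ and $B$. We keep the bounded ballot and change its contents: a worker reports the step to its own proximal point. This gives Algorithm 1. Its communication cost does not depend on $\kappa$, and its total local work is of order $\sqrt\kappa$ per halving. It tolerates omniscient, colluding adversaries all the way to the exact breakdown point.

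We also track the dependence on the dissimilarity constants. For $B\ge4$, the number of rounds is optimal up to a logarithm among zero-respecting protocols, even when there are no adversaries.

> **Algorithm 1** (proximal vote). The map $Q_r$ clips a vector to norm $r$ and rounds it (Appendix A). Parameters are given in (2).
>
> Every worker starts with $y_0=x_0$. For $t=0,1,\dots$, while $r_t>\varepsilon$:
>
> **on** worker $m$
> - compute $\tilde z_m\approx\arg\min_z\{f_m(z)+\|z-y_t\|^2/(2\tau)\}$
> - **push** $Q_{r_t}(y_t-\tilde z_m)$ to the server
>
> **on** the server
> - replace missing or invalid ballots by $0$
> - **push** $v_t=Q_{r_t}(\text{mean of the }M\text{ ballots})$ to every worker
>
> **on** every worker
> - $x_{t+1}=y_t-\eta v_t$
> - $y_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t)$
> - $r_{t+1}=(1-\sigma)r_t$
>
> Output the last $x_t$.

## 2 Related Work

**Voting:** Mengoli et al. (2025) and Paz et al. (2026) study majority vote against stronger adversaries than those of Bernstein et al. (2019). Their convergence guarantees for signSGD concern homogeneous data. We take the principle of bounded ballots, compressed in both directions, from this line of work. Clipping as a defence was analysed by Karimireddy et al. (2021).

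**Fault tolerance with heterogeneous data:** Karimireddy et al. (2022) showed that heterogeneity forces a non-vanishing error. Allouah et al. (2023) showed that learning is impossible once $\alpha\ge1/(2+B^2)$, and analysed robust gradient descent at a rate governed by $\kappa$. Shi et al. (2025) study acceleration for $B=0$. Gaucher et al. (2026), the closest work to ours, reduce the problem to optimisation with relative gradient errors, as studied by Vasin et al. (2025). They identify these errors as the obstacle to acceleration. They also reduce the round count when the server holds a proxy loss with a similar Hessian, which we do not assume.

Jambulapati et al. (2021) showed that acceleration tolerates errors proportional to the distance from the solution, when these are small relative to the strong convexity. Our ballots put the problem in that regime. Our momentum analysis supplies the sharp constant needed at the breakdown point.

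**Proximal local steps:** the local subproblem is that of FedProx (T. Li et al., 2020). Dinh et al. (2020) and H. Li et al. (2024) view such methods as descent on an average of Moreau envelopes. The former also bound the dissimilarity of the envelopes, with constants involving smoothness. Lan et al. (2020) use local solves to save communication on non-smooth problems without adversaries. In the limit of projections, our Lemma 2 is a relative of the link between normal cones and linear regularity (Bakan et al., 2005).

**Communication complexity:** rounding within a shrinking ball goes back to Tsitsiklis & Luo (1987). The upper bounds there and in Korhonen & Alistarh (2021) depend on conditioning. Our round lower bound adapts the alternating chain of Arjevani & Shamir (2015).

## 3 Theory

### 3.1 Assumptions

There are $M$ workers and a trusted server. In a round, each worker sends one message and the server reliably broadcasts one reply. An unknown fixed set $H$ of at least $(1-\alpha)M$ workers is honest. The others know everything, may collude, and may send anything.

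Honest worker $m$ has a loss $f_m:\mathbb R^d\to\mathbb R$ and can compute its exact gradient. We write $\mathbb E_m$ for the average over $H$. The objective is $f=\mathbb E_mf_m$.

**Assumption 1 (Convex losses).** Each honest $f_m$ is convex and differentiable.

**Assumption 2 (Strongly convex average).** The function $f$ is $\mu$-strongly convex, with minimiser $x^*$ and minimum $f^*$, and $\|x_0-x^*\|\le R$.

Individual losses may be flat in many directions, so no single worker need be able to find $x^*$.

**Assumption 3 (Bounded dissimilarity).** For all $x$,
$$\mathbb E_m\|\nabla f_m(x)-\nabla f(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2 .$$

This is the condition of Karimireddy et al. (2020), in the form used by Allouah et al. (2023) and Gaucher et al. (2026). The algorithm knows $\alpha,G,B,\mu,R$, and also the smoothness constant $L$ whenever we assume one. Put
$$\Lambda=1+B^2,\qquad \gamma=1-(2+B^2)\alpha,\qquad K=1+B+\frac{G}{\mu\varepsilon},\qquad\kappa=\frac L\mu .$$
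Assumption 3 is equivalent to $\mathbb E_m\|\nabla f_m\|^2\le G^2+\Lambda\|\nabla f\|^2$. The number $\gamma$ is the margin from the breakdown point, and $O_\gamma$ hides a factor polynomial in $1/\gamma$.

### 3.2 Convergence of Proximal Voting

All proofs are in Appendix B.

> **Theorem 1 (Convergence with adversarial workers).** Suppose that Assumptions 1 to 3 hold, that $\gamma>0$, and that $\varepsilon>0$ satisfies
> $$\frac{512\sqrt\alpha\,G}{\gamma^2\mu}\le\varepsilon\le R.\tag{1}$$
> Run Algorithm 1 with
> $$\begin{gathered}\theta=\frac\gamma{20},\quad P=\max\Big\{\frac{\gamma\Lambda}8,\frac{2^{15}G^2}{\gamma^3\mu^2\varepsilon^2}\Big\},\quad q=\frac{1-\alpha}{\Lambda+2P},\quad\tau=\frac1{P\mu},\\ \eta=\frac\theta{108},\quad\beta=1-\frac{\sqrt q}3,\quad\sigma=\frac{\theta^2\sqrt q}{36(1+\theta)},\quad r_0=\frac{3R}{\sqrt q}.\end{gathered}\tag{2}$$
> Let honest workers compute their proximal steps to relative error $\theta q$. Then, against every adversary, the output is within $\varepsilon$ of $x^*$ after
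> $$T=O_\gamma\big(K\log(2KR/\varepsilon)\big)$$
> rounds. Every message has $O_\gamma(d\log 2K)$ bits.
>
> If each honest loss is also $L$-smooth, then $O_\gamma\big((\sqrt\kappa+K)\log(2K)\log(2KR/\varepsilon)\big)$ gradient evaluations per worker suffice in total.

**Remark 1:** the bounds on rounds and bits require no smoothness. When $G=0$ they do not involve $\mu$ either, and every accuracy is attainable.

**Remark 2:** the hypotheses imply $K\le3/\sqrt\alpha$. So for fixed $\alpha,\gamma>0$, each halving of the error costs $O(1)$ rounds, $O(1)$ bits per coordinate and $O(\sqrt\kappa)$ gradients. The rate remains accelerated even if every local gradient step is charged as a round.

**Remark 3:** for $B\ge1$ and $M\ge2$, this bit count has the optimal order among deterministic protocols that leave every honest worker holding the model. Give one worker the zero loss, and give the others a common spherical quadratic centred at $x^*$. Assumption 3 holds. The first worker's possible outputs must form an $\varepsilon$-cover of a ball of radius $R$, so it must receive $\Omega(d\log(R/\varepsilon))$ bits.

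### 3.3 Why the Condition Number Disappears

Suppose that the honest losses share a minimiser. A gradient at $y$ can be as long as $L\|y-x^*\|$, while the honest pull in a flat direction is only $\mu\|y-x^*\|$. A cap that admits all honest gradients therefore gives the adversaries too much influence.

A proximal step is never longer than $\|y-x^*\|$. For a quadratic with Hessian $A$, it equals $\tau A(I+\tau A)^{-1}(y-x^*)$. This applies a soft sign to the eigenvalues of the worker's own curvature.

Each worker distorts its gradient differently, so one might fear that the honest ballots no longer agree. The next lemma rules this out. For $a>0$, define the Moreau envelopes and their average by
$$f_m^a(y)=\min_z\Big\{f_m(z)+\frac{\|z-y\|^2}{2a}\Big\},\qquad\Phi_a=\mathbb E_mf_m^a .$$

> **Lemma 1 (Envelopes inherit dissimilarity).** Under Assumptions 1 and 3, for all $a>0$ and all $y$,
> $$\mathbb E_m\|\nabla f_m^a(y)-\nabla\Phi_a(y)\|^2\le G^2+B^2\|\nabla\Phi_a(y)\|^2 .$$

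The average envelope also retains its growth away from $x^*$.

> **Lemma 2 (Envelopes retain growth).** Under Assumptions 1 to 3, for all $a>0$ and all $y$,
> $$\Phi_a(y)\ge f^*-\frac{aG^2}2+\frac{\|y-x^*\|^2}{2(a\Lambda+1/\mu)} .$$

The function $\Phi_a$ is $1/a$-smooth. Its ratio of smoothness to growth is therefore $\Lambda+1/(a\mu)$, in which $L$ does not appear. For $G=0$ and large $\tau$, the honest ballots pull towards $x^*$ with strength nearly $(1-\alpha)\|y-x^*\|/\Lambda$ or more. The capped adversaries push with strength at most about $\alpha\|y-x^*\|$. The honest side wins when $\alpha\Lambda<1-\alpha$, which is exactly $\gamma>0$.

### 3.4 Convergence in Objective Value

A distance of $\varepsilon$ alone implies an objective gap of only $L\varepsilon^2/2$. Lemma 1 lets us replace $L$ by $\mu$, by repeatedly shrinking the proximal parameter.

> **Theorem 2 (Objective value).** In the setting of Theorem 1, suppose that $f$ is $L$-smooth. After $O_\gamma(K^2\log2\kappa)$ further rounds with unrounded messages in $\mathbb R^d$, the honest workers hold a point $\hat x$ with
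> $$f(\hat x)-f^*=O_\gamma(\mu\varepsilon^2).$$
> If each honest loss is $L$-smooth, these rounds need $O_\gamma\big((K\sqrt\kappa+K^2\log2\kappa)\log2K\big)$ gradients per worker.

**Remark 1:** for $G>0$ and $\alpha>0$, the smallest $\varepsilon$ allowed by (1) gives a gap of $O_\gamma(\alpha G^2/\mu)$.

**Remark 2:** in each of these rounds, the server solves a convex feasibility problem in $M$ variables. We do not count this computation.

### 3.5 Limits on Robustness and Rounds

The threshold on $\alpha$ cannot be improved, and the error bounds can be improved only by factors depending on $\gamma$. This is due to Karimireddy et al. (2022) and Allouah et al. (2023). We include a short proof under our assumptions.

**Proposition 1.** Let $\alpha<1/2$, with $\alpha M$ a positive integer. Under Assumptions 1 to 3, no algorithm can guarantee a distance below $D=\min\{R,\sqrt\alpha G/\mu\}$, or a gap below $\mu D^2/2$. If $\gamma\le0$, no algorithm can guarantee a distance below $R$.

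Following Carmon et al. (2020), call a protocol started at $x_0=0$ *zero-respecting* if a party can make a new coordinate non-zero only in two ways. It can receive a message, or it can evaluate a gradient or proximal point of its own loss at a vector it holds. Local work and message length are unlimited. Algorithm 1, with the local solver of Appendix B.3, belongs to this class.

> **Theorem 3 (Rounds are necessary).** Let $M$ be even, $B\ge4$ and $R\ge9\varepsilon$, and let all workers be honest. Suppose that a deterministic zero-respecting protocol reaches distance $\varepsilon$ in $T$ rounds on every instance of Assumptions 1 to 3, in some dimension $d\ge2T+2$. Then
> $$T+1\ge\max\Big\{\frac B4\log\frac R{2\varepsilon},\ \frac G{256\mu\varepsilon}\Big\}.$$

For fixed $\gamma$, Theorem 1 matches this up to a logarithm. When $G=0$ and $R/\varepsilon\ge B$, it matches up to a constant.

## 4 Discussion and Conclusion

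For convex losses with bounded dissimilarity and a strongly convex average, ill-conditioning can be handled entirely by local computation. Communication is needed only to resolve disagreement between workers. At a fixed margin from the breakdown point, adversaries set the attainable accuracy but change our bounds on the cost of reaching it only by a constant factor.

Our setting differs from the non-convex, stochastic setting of Bernstein et al. (2019), and neither result contains the other. We have not studied generalisation or run experiments, and our constants are large. It remains to remove the need to know $G$, $B$ and $\mu$, to find the right dependence on $\gamma$, and to reduce the factor $K^2$ in Theorem 2.

## A Bits Sent Per Round

The map $Q_r$ first projects onto the ball of radius $r$ about the origin. It then rounds each coordinate towards zero, to a multiple of $\theta qr/\sqrt d$. Rounding moves the vector by at most $\theta qr$ and does not increase its norm.

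The result is described by an integer vector of $\ell_1$ norm at most $N=\lfloor d/(\theta q)\rfloor$. The number of such vectors is at most
$$2^d\binom{N+d}d\le\big(2e(1+1/(\theta q))\big)^d .$$
A message therefore needs $O(d\log(1/(\theta q)))$ bits. A ballot is valid if it lies in the range of $Q_r$, so every accepted ballot has norm at most $r$.

## B Proofs

We use the following standard facts (Bauschke & Combettes, 2017). The envelope $f_m^a$ is convex and $1/a$-smooth. If $z_m$ attains its minimum at $y$, then
$$p_m:=\nabla f_m^a(y)=\frac{y-z_m}a=\nabla f_m(z_m),\qquad\|p_m\|\le\|\nabla f_m(y)\| .$$
We write $\bar p=\mathbb E_mp_m=\nabla\Phi_a(y)$.

### B.1 Properties of the Envelopes

**Proof of Lemma 1.** Let $w$ be the proximal point of $f$, with parameter $\Lambda a/2$, at $y-\Lambda a\bar p/2$. Put $g_m=\nabla f_m(w)$ and $\bar g=\nabla f(w)$. Then $w=y-\frac{\Lambda a}2(\bar p+\bar g)$, so
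$$w-z_m=a\big(p_m-\tfrac\Lambda2(\bar p+\bar g)\big).$$
Monotonicity of $\nabla f_m$ gives $\langle g_m-p_m,w-z_m\rangle\ge0$. Average this over $m$ and use $2\langle g_m-p_m,p_m\rangle\le\|g_m\|^2-\|p_m\|^2$. We obtain
$$\mathbb E_m\|p_m\|^2-\Lambda\|\bar p\|^2\le\mathbb E_m\|g_m\|^2-\Lambda\|\bar g\|^2\le G^2,$$
where the last step is Assumption 3 at $w$. ∎

**Proof of Lemma 2.** Let $v=(y-x^*)/(a\Lambda+1/\mu)$. By strong convexity, there is a point $w$ with $\nabla f(w)=v$. Bounding each $f_m$ below by its tangent at $w$ and minimising over $z$ gives
$$\Phi_a(y)\ge f(w)+\langle\nabla f(w),y-w\rangle-\frac a2\big(G^2+\Lambda\|\nabla f(w)\|^2\big).\tag{3}$$
Inequality (3) holds for every $w$. For our choice,
$$f(w)+\langle v,x^*-w\rangle\ge f^*+\frac\mu2\|w-x^*\|^2-\|v\|\|w-x^*\|\ge f^*-\frac{\|v\|^2}{2\mu}.$$
Hence $\Phi_a(y)\ge f^*-aG^2/2+\langle v,y-x^*\rangle-\frac12(a\Lambda+1/\mu)\|v\|^2$, which is the claim. ∎

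### B.2 Momentum Under Adversarial Errors

In this subsection and the next, translate so that $x^*=0$. Put $c=1-\beta=\sqrt q/3$. Define $s_t=x_t-x_{t-1}$, with $s_0=0$, and $\xi_t=x_t+(\beta/c)s_t$. The updates give
$$\begin{gathered}s_{t+1}=\beta s_t-\eta v_t,\qquad c\xi_{t+1}=c\xi_t-\eta v_t,\qquad c\xi_t=cy_t+\beta^2s_t,\\ y_t=\beta x_t+c\xi_t,\qquad x_{t+1}=\beta x_t+c\xi_{t+1}.\end{gathered}\tag{4}$$

**Lemma 3.** Let $F\ge0$ be convex and $1$-smooth. Suppose that, for some $n\ge0$ and all $y$,
$$\langle\nabla F(y),y\rangle+n\ge\max\{F(y),\,q\|y\|^2\}.\tag{5}$$
Let $e_t=v_t-\nabla F(y_t)$ and $\rho=\sigma/\theta$, and define
$$U_t=\|\xi_t\|^2+\frac{\beta\|s_t\|^2+2(1+\beta)\eta F(x_t)}{c^2}.$$
Then
$$U_{t+1}\le(1-\rho)U_t+\rho(1+\theta)^2\Big(\frac{2n}q+\frac{\|e_t\|^2}{q^2}\Big).$$

The factor $(1+\theta)^2$ is close to one, and this is what lets us reach the exact breakdown point.

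**Proof.** Within this proof, let $F,q,n,v,e$ denote $\eta$ times the original quantities. Then $F$ is $\frac12$-smooth, $x_{t+1}=y_t-v$, and
$$c^2=\frac{12q}\theta,\qquad\rho=\frac q{c(1+\theta)},\qquad\beta\ge\frac23 .$$
Condition (5) and the ratios $n/q$ and $\|e\|/q$ are unchanged. Drop the index $t$, mark time $t+1$ by a prime, and put $g=\nabla F(y)=v-e$.

Smoothness and convexity give $F(x')-F(x)\le\langle g,s'\rangle+\frac14\|v\|^2$. With (4), this yields
$$\begin{aligned}F(x')&\le F(x)+\beta\langle v,s\rangle-\tfrac34\|v\|^2-\langle e,s'\rangle,\\ \tfrac12\|s'\|^2&=\tfrac{\beta^2}2\|s\|^2-\beta\langle v,s\rangle+\tfrac12\|v\|^2,\\ \tfrac{c^2}2\|\xi'\|^2&=\tfrac{c^2}2\|\xi\|^2-c\langle v,y\rangle-\beta^2\langle v,s\rangle+\tfrac12\|v\|^2 .\end{aligned}$$
Multiply the first line by $1+\beta$ and add the other two. The terms in $\langle v,s\rangle$ cancel, and $\|v\|^2$ has a negative coefficient. For $V=c^2U/2$, we get
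$$V'-V\le-c\langle v,y\rangle-\frac{\beta c}2\|s\|^2-\frac c2\|s'\|^2+2\|e\|\|s'\| .$$

Let $D=\langle g,y\rangle+n+\|s\|^2/3$. The last two terms above sum to at most $2\|e\|^2/c$. By (5), $\|e\|\|y\|\le\|e\|^2/(2q)+D/2$. Therefore
$$V'-V\le-\frac c2\Big(D-2n-\Big(1+\frac\theta3\Big)\frac{\|e\|^2}q\Big).\tag{6}$$

It remains to compare $D$ with $V$. Since $F$ is non-negative and $\frac12$-smooth, $\|g\|^2\le F(y)$. Since $x=y-\beta s$,
$$F(x)\le F(y)+\|g\|\|s\|+\tfrac14\|s\|^2\le2F(y)+\tfrac12\|s\|^2 .$$
Now (4), (5) and Cauchy–Schwarz give
$$V\le4F(y)+\tfrac32\|s\|^2+\tfrac12\big(c\|y\|+\|s\|\big)^2\le\tfrac92D+\tfrac12\Big(\frac{c^2}q+3\Big)D=\frac{(1+\theta)c^2}{2q}D .$$
Thus $D\ge qU/(1+\theta)$. Substitute this into (6) and multiply by $2/c^2$. ∎

### B.3 Convergence With Adversarial Workers

**Proof of Theorem 1.**

*Parameters.* We have $\alpha<\frac12$ and $\alpha\Lambda=1-\alpha-\gamma$. Together with (1), this gives $\alpha P\le\gamma/8$. Hence $\alpha(\Lambda+2P)\le(1-\alpha)(1-\gamma/2)$.

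Next, $\Lambda\le8P/\gamma$ gives $q\ge\gamma/(20P)$, while the definition of $P$ gives $\tau^2G^2\le\gamma^3\varepsilon^2/(2^{15}P)$. Therefore
$$\alpha\le(1-10\theta)q,\qquad\tau^2G^2\le\tfrac14\theta^2q\varepsilon^2.\tag{7}$$
Both $P$ and $1/q$ are within a factor polynomial in $1/\gamma$ of $K^2$.

*The honest objective.* Let $h=|H|/M\in[1-\alpha,1]$ and $n=\tau^2G^2/2$, and define
$$F(y)=h\tau\big(\Phi_\tau(y)-f^*+\tau G^2/2\big).$$
This function is convex and $1$-smooth, and it is non-negative by Lemma 2. Its gradient is $\frac1M\sum_{m\in H}u_m$, where $u_m=y-z_m$ is the exact proximal step.

Choosing $z=x^*$ in each envelope shows that $F(y)\le\frac12\|y\|^2+n$. In particular, $F(0)\le n$, so convexity gives $\langle\nabla F(y),y\rangle+n\ge F(y)$.

For the other half of (5), convexity of $f_m$ at $z_m$ gives
$$\langle u_m,y\rangle\ge\tau\big(f_m(z_m)-f_m(0)\big)+\|u_m\|^2\ge\tau\big(f_m^{\tau/2}(y)-f_m(0)\big).$$
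Average over $m$ and apply Lemma 2 with $a=\tau/2$:
$$\langle\nabla F(y),y\rangle\ge h\Big(\frac{\|y\|^2}{\Lambda+2P}-\frac n2\Big)\ge q\|y\|^2-n .$$
So Lemma 3 applies.

*Induction.* Let $R_t=r_t/(1+2\theta)$, and let $T$ be the first index with $r_T\le\varepsilon$. We show that, for all $t\le T$,
$$U_t\le R_t^2,\qquad\|x_t\|\le(1+\theta)R_t.\tag{8}$$
At $t=0$, we have $U_0\le R^2+\frac\theta{3q}(R^2/2+n)\le4R^2/q\le R_0^2$, so both claims hold.

Assume (8) at some $t<T$. Then $R_t\ge\varepsilon/2$, so (7) gives $\tau^2G^2\le\theta^2qR_t^2$. By (4), $\|y_t\|\le(1+\theta)R_t$. The map $y\mapsto u_m$ is $1$-Lipschitz, so
$$\|u_m\|\le(1+\theta)R_t+\tau\|\nabla f_m(0)\| .$$
Also, $\mathbb E_m\|\nabla f_m(0)\|^2\le G^2$ by Assumption 3.

Projection onto a ball is non-expansive, so $\|e_t\|$ is at most the sum of four contributions:

- The adversarial ballots contribute at most $\alpha r_t$.
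- The inexact local solves contribute at most $\theta q\,\mathbb E_m\|u_m\|\le\theta qr_t$.
- The two roundings contribute at most $2\theta qr_t$.
- Clipping the honest ballots contributes at most
$$\mathbb E_m\big(\tau\|\nabla f_m(0)\|-\theta R_t\big)_+\le\frac{\tau^2G^2}{4\theta R_t}\le\theta qr_t .$$

The server's own clipping has no effect, because the mean ballot already lies in the ball. By (7),
$$\|e_t\|\le(1-6\theta)(1+2\theta)qR_t .$$
Since $\theta\le1/20$, we have $(1+\theta)^2\theta^2\le\theta$ and $0\le(1+\theta)(1+2\theta)(1-6\theta)\le1-3\theta$. Lemma 3 now gives
$$U_{t+1}\le\big(1-\rho+\rho(1-2\theta)\big)R_t^2=(1-2\sigma)R_t^2\le R_{t+1}^2 .$$
Finally, (4) and $\sigma(1+\theta)\le c\theta$ give
$$\|x_{t+1}\|\le(1+\theta-c\theta)R_t\le(1+\theta)R_{t+1}.$$
This proves (8). In particular, $\|x_T\|\le r_T\le\varepsilon$.

*Costs.* We have $T\le\lceil\sigma^{-1}\log(r_0/\varepsilon)\rceil$, which is the stated round bound. Appendix A gives the message size.

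If $f_m$ is $L$-smooth, the local objective $\tau f_m(z)+\frac12\|z-y_t\|^2$ is $1$-strongly convex and $\ell$-smooth, where $\ell=1+\kappa/P$. After $k$ steps, Nesterov's method has gap at most $4\ell/k^2$ times the squared initial distance (Nesterov, 2004). It therefore halves the distance in $O(\sqrt\ell)$ steps. Starting at $y_t$ and restarting gives relative error $\theta q$ in $O(\sqrt\ell\log(1/(\theta q)))$ steps. Multiply by $T$ and use $K\sqrt\ell=O_\gamma(K+\sqrt\kappa)$. ∎

We record one further consequence. Since $\theta F(x_T)/(6q)\le U_T\le\varepsilon^2$, $h\ge\frac12$ and $q/\tau\le\mu/2$,
$$\Phi_\tau(x_T)-f^*+\tau G^2/2\le120\mu\varepsilon^2/\gamma.\tag{9}$$

### B.4 Guarantees in Objective Value

We first need a weighted vote that does not require a clipping radius.

**Lemma 4.** For any $b_1,\dots,b_M\ge0$, there are weights $\omega\in[0,1]^M$ such that every set $S$ of at least $(1-\alpha)M$ workers satisfies
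$$\Big(\sum_{m=1}^M|\omega_m-\mathbf 1_{m\in S}|\,b_m\Big)^2\le\alpha M\sum_{m\in S}b_m^2 .$$

**Proof.** The difference between the two sides is continuous and convex in $\omega$. By the minimax theorem, it suffices to find, for each distribution over the sets $S$, weights that satisfy the inequality in expectation.

Take $\omega_m=\Pr[m\in S]$. By Minkowski's inequality and Cauchy–Schwarz, the expected left side is at most
$$\Big(\sum_mb_m\sqrt{\omega_m(1-\omega_m)}\Big)^2\le\sum_m(1-\omega_m)\cdot\sum_m\omega_mb_m^2\le\alpha M\,\mathbb E\sum_{m\in S}b_m^2 .\qquad∎$$

**Proof of Theorem 2.** Set
$$\zeta=\frac\gamma8,\quad C=\frac{64}{\zeta^2},\quad a_j=\frac\tau{(2C^2)^j},\quad\delta_j=C^j\mu\varepsilon,\quad S_j=\frac{4\delta_j}\zeta .$$
Let $J\ge0$ be the first index with $a_J\Lambda L\le\frac12$. Since $a_0\Lambda L\le8\kappa/\gamma$, we have $J=O(\log2\kappa)$.

Start at $y=x_T$ and run stages $j=0,\dots,J$. A round of stage $j$ proceeds as follows.

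1. Each honest worker sends an approximation $\tilde p_m$ to $p_m=\nabla f_m^{a_j}(y)$, with relative error at most $\iota=\zeta/(2K)$.
2. The server applies Lemma 4 to the norms of all $M$ messages, treating a missing message as zero. It broadcasts $v=\frac1M\sum_m\omega_m\tilde p_m$.
3. If $\|v\|\le2\delta_j$, the stage ends. Otherwise, $y\leftarrow y-a_jv$.

The output $\hat x$ is the final $y$.

*Accuracy of a vote.* Write $v=h(\bar p+e)$, and put
$$X=\max\{\|\bar p\|,\mu\varepsilon\},\qquad s^2=\mathbb E_m\|p_m\|^2,\qquad\nu^2=\frac\alpha{1-\alpha}.$$
Lemma 1 gives $s^2\le G^2+\Lambda X^2\le K^2X^2$. We have $\nu^2\Lambda\le1-\gamma$, and (1) gives $\nu^2G^2\le\gamma X^2/2$. Hence $\nu s\le(1-2\zeta)X$. Lemma 4 with $S=H$ then gives
$$\|e\|\le\nu(1+\iota)s+\iota s\le(1-\zeta)X .$$

If the stage ends, then either $\|\bar p\|\le\mu\varepsilon$ or $\zeta\|\bar p\|/2\le\|v\|\le2\delta_j$. In both cases,
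$$\|\bar p\|\le S_j,\qquad s\le KS_j.\tag{10}$$

If a step is taken, then $2X\ge\|v\|>2\delta_j$, so $X=\|\bar p\|>\delta_j$. The step has length at most $2a_j\|\bar p\|$. By smoothness, it decreases $\Phi_{a_j}$ by at least
$$\frac{ha_j}2\big(\|\bar p\|^2-\|e\|^2\big)\ge\frac{a_j\zeta}4\|\bar p\|^2.\tag{11}$$

*Length of a stage.* By Lemma 2, (9) and (11), stage $0$ takes at most $480P/(\gamma\zeta)=O_\gamma(K^2)$ steps.

For $j\ge1$, let $w$ be the point at which stage $j-1$ ended. Using the old proximal points in the new envelopes, and then (10), gives
$$\Phi_{a_j}(w)-\Phi_{a_{j-1}}(w)\le\frac{a_{j-1}^2}{2a_j}K^2S_{j-1}^2=C^2K^2a_{j-1}S_{j-1}^2.\tag{12}$$
Consider
$$\Psi(y)=\Phi_{a_j}(y)-\Phi_{a_{j-1}}(w)+S_{j-1}\|y-w\| .$$
It is non-negative, because $\Phi_{a_j}\ge\Phi_{a_{j-1}}$ and the latter is convex with gradient norm at most $S_{j-1}$ at $w$. Its initial value is bounded by (12).

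Since $\delta_j=16S_{j-1}/\zeta$, inequality (11) and the bound on the step length show that each step decreases $\Psi$ by at least $a_j\zeta\delta_j^2/8$. So the stage takes at most $C^4K^2$ steps. This proves the round bound.

*Final error.* The current envelope value increases only when the parameter changes. Since $a_jS_j^2=2^{-j}\tau S_0^2$, inequalities (9) and (12) give
$$\Phi_{a_J}(\hat x)-f^*\le120\mu\varepsilon^2/\gamma+2C^2K^2\tau S_0^2=O_\gamma(\mu\varepsilon^2).$$
Apply (3) with $w=y=\hat x$. Using $\|\nabla f\|^2\le2L(f-f^*)$ and $a_J\Lambda L\le\frac12$, we get
$$f(\hat x)-f^*\le2\big(\Phi_{a_J}(\hat x)-f^*\big)+a_JG^2=O_\gamma(\mu\varepsilon^2).$$

As in Section B.3, a round of stage $j$ costs $O(\sqrt{1+a_jL}\log(1/\iota))$ gradients when the local losses are $L$-smooth. Summing over the stages gives the gradient bound. ∎

### B.5 Lower Bounds

**Proof of Proposition 1.** Let $x_0=0$ and $\pi=\alpha/(1-\alpha)$. Take two disjoint groups $A_+$ and $A_-$ of $\alpha M$ workers each. All workers follow the protocol for their assigned losses. The server then cannot tell which of the two groups is adversarial.

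First let $\|u\|=D$. Give group $A_\pm$ the loss $\frac\mu2\|x\|^2\mp\frac\mu\pi\langle u,x\rangle$, and give the remaining workers $\frac\mu2\|x\|^2$. The honest minimiser is $u$ or $-u$, according to which group is honest. The honest gradient variance is at most $\mu^2D^2/\pi\le G^2$. Every output is at distance at least $D$ from one of the two minimisers.

Now suppose that $\gamma\le0$, and let $\|u\|=R$. Give $A_\pm$ the loss $\frac\mu{2\pi}\|x\mp u\|^2$, and give the remaining workers zero loss. The honest gradient variance is $\frac{1-2\alpha}\alpha\|\nabla f\|^2\le B^2\|\nabla f\|^2$. The same argument applies. ∎

**Proof of Theorem 3.** In this proof, subscripts on $x$ denote coordinates. Fix $\lambda\in[\frac12,1)$ and a constant $b>0$. Define the links
$$\ell_1(x)=\frac{x_1-\lambda b}{\sqrt{1+\lambda^2}},\qquad\ell_i(x)=\frac{x_i-\lambda x_{i-1}}{\sqrt{1+\lambda^2}}\quad(2\le i\le d).$$
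They all vanish at the point $\bar x$ with $\bar x_i=b\lambda^i$, and
$$\|\ell(x)\|\ge(1-\lambda)\|x-\bar x\|/\sqrt2.\tag{13}$$
Let $\ell^{(1)}$ and $\ell^{(2)}$ collect the odd and even links. Each is a $1$-Lipschitz affine map. Half of the workers will have a loss $f_1$, and half a loss $f_2$, where $f_k$ is a non-decreasing function of $\|\ell^{(k)}(x)\|$ and $\|x\|$.

Suppose that link $i+1$ does not belong to group $k$. Then setting all coordinates after the $i$th to zero does not increase $f_k$. So the gradient and proximal maps of $f_k$ preserve the span of the first $i$ coordinates. Local work can therefore extend the support by at most one coordinate between rounds.

After $T$ rounds, the output $\hat x$ is supported on the first $T+1$ coordinates. Since $d\ge2T+2$,
$$\|\hat x-\bar x\|\ge\lambda^{T+1}\|\bar x\|/\sqrt2.\tag{14}$$
We will also use $\log(1/\lambda)\le2(1-\lambda)$.

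*The term in $B$.* Take $\lambda=1-2/\sqrt\Lambda$, $\|\bar x\|=R$ and $f_k=\frac12\|\ell^{(k)}\|^2$. By (13), $f$ is $1/\Lambda$-strongly convex, with minimiser $\bar x$ and minimum zero. Hence
$$\mathbb E_m\|\nabla f_m\|^2\le2f\le\Lambda\|\nabla f\|^2 .$$
After multiplying the losses by $\mu\Lambda$, all three assumptions hold. Then (14) gives $T+1\ge\frac B4\log\frac R{2\varepsilon}$.

*The term in $G$.* We may assume that $G\ge256\mu\varepsilon$, since the bound is trivial otherwise. Take $\lambda=1-128\mu\varepsilon/G$, $\|\bar x\|=8\varepsilon$, $s=\mu\varepsilon^2/G$ and
$$f_k(x)=\frac\mu2\|x\|^2+G\Big(\sqrt{\|\ell^{(k)}(x)\|^2+s^2}-s\Big).$$
The second term is convex, differentiable and $G$-Lipschitz, so Assumptions 1 and 3 hold. By (13),
$$45\mu\varepsilon\|x^*-\bar x\|-\mu\varepsilon^2\le f(x^*)\le f(\bar x)=32\mu\varepsilon^2 .$$
Thus $\|x^*-\bar x\|\le\varepsilon$ and $\|x^*\|\le R$, so Assumption 2 holds. A successful output is within $2\varepsilon$ of $\bar x$. Inequality (14) then forces $(T+1)\log(1/\lambda)\ge\log(2\sqrt2)>1$, which gives $T+1\ge G/(256\mu\varepsilon)$. ∎
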